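# Learning Conditional Preference Networks Beyond Swaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Acyclic conditional preference networks (*CP-nets*) can be identified with few equivalence and membership queries when every example is a *swap*, that is, a pair of outcomes differing on one attribute. In this paper, we ask what happens when compared outcomes may differ on up to $d$ of the $n$ attributes.

We show that $d=2$ already forces $2^{n-10}$ queries, for targets of size $O(n)$ and learners of unlimited computational power. Wider questions hardly help: if counterexamples differ on at most two attributes and membership queries on at most $d$, then $2^{n-d-8}$ queries are needed. More generally, for every common bound $d\ge2$, the query complexity is polynomially related to the number of outcomes that are too far from a given outcome to be compared with it. Hence it is polynomial exactly when $d=1$ or $n-d$ is bounded. The same ideas show, without any complexity assumption, that consistent cyclic CP-nets are not learnable in polynomial time even from swaps.

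*Key words:* preference elicitation, CP-net, exact learning, query complexity

## 1. Introduction

A system that recommends or configures products must find out what its user likes, although there are far too many products to list. CP-nets [3] address this difficulty with local statements, each giving the preferred value of one attribute for given values of its parents. An outcome dominates another if it can be reached from it by a sequence of such local improvements.

Koriche and Zanuttini [10] studied the elicitation of CP-nets in Angluin's model of exact learning [2]. The learner may ask whether one outcome dominates another, and it may propose a network and receive a counterexample. They proved that acyclic, possibly incomplete, CP-nets of size $s$ over $n$ attributes are learnable with $O(s\log n)$ queries, provided that all examples are swaps.

They give two reasons for restricting the examples. People compare outcomes reliably only when few attributes differ [6], and dominance testing is computationally hard. Yet the first reason does not single out *one* attribute. The simplest trade-off, such as accepting a worse seat in exchange for a direct flight, involves two. The second reason says nothing about the number of queries. We are thus led to the following question. Call the number of attributes on which two outcomes differ the *width* of the pair. *For which bounds on the width can acyclic CP-nets be learned with polynomially many queries?*

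One might expect the cost to grow slowly with the width, since the learner can still ask about swaps, and every wrong hypothesis is wrong on some swap. We show instead that the polynomial cases are the two ends of the scale. In the table below, $d$ bounds the width of all examples, and $F=\sum_{i<n-d}\binom ni$ counts the outcomes at distance more than $d$ from a given one.

| Width | Number of queries |
|---|---|
| $d=1$ | $O(s\log n)$ [10] |
| $d=2$ | at least $2^{n-10}$, already for $s=O(n)$ |
| $2\le d\le n$ | between $F^{1/16}$ and $F+1$ up to factors polynomial in $n$ and $s$, once $s$ is at least of order $n^2$ |

The reason is that a narrow comparison may hold only because of a long detour through the outcome space. A user who reports it tells the learner that a rule is missing, without telling it where.

Sections 2 and 3 present CP-nets and the learning model. Sections 4 and 5 give lower bounds for narrow and for wide examples, and Section 6 gives the upper bound and the resulting classification. Section 7 treats cyclic networks, and Section 8 discusses related work and open problems.

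## 2. Conditional Preference Networks

An *outcome* assigns values to $n$ Boolean variables. For a block $y$ of variables, $u_y$ is the word assigned to $y$ by the outcome $u$. Words are compared coordinatewise. We write $\mathbf 0$ and $\mathbf 1$ for the constant words, $e_j$ for the word whose only 1 is in position $j$, and $\bar t$ for the complement of $t$. Throughout, $K$ is a sufficiently large absolute constant.

### 2.1. Syntax

We follow [10]. A *CP-net* $N$ is a digraph on the variables, with a table for each variable $x$. For each assignment to the parents of $x$, the table contains at most one *rule*, which states either $x\succ\bar x$ or $\bar x\succ x$. Tables may be incomplete. The *size* $|N|$ is the number of rules plus the number of edges, and $N$ is *acyclic* if its digraph is.

We write "$x{\uparrow}$ if $\varphi$" for the rules $x\succ\bar x$ on all parent assignments satisfying $\varphi$, and "$x{\downarrow}$ if $\varphi$" for the opposite rules. The parents of $x$ are the variables mentioned in any of its conditions. An arrow on a block applies separately to each of its variables.

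### 2.2. Semantics

A *flip* of $N$ is a swap $(u,v)$ such that a rule of $N$, whose parent assignment agrees with $u$, prefers the value in $v$ to the value in $u$. We write $u\leadsto_N v$ if a possibly empty sequence of flips leads from $u$ to $v$. A pair $(u,v)$ of distinct outcomes is *positive* for $N$ if $u\leadsto_N v$, and *negative* otherwise. Note that we list the worse outcome first.

The *concept* represented by $N$ is its set of positive pairs. A network is *consistent* if no nonempty sequence of flips returns to its starting point. Acyclic networks are consistent [3].

**Lemma 1** ([10, Lemma 1]). *A swap is positive for an acyclic CP-net if and only if it is a flip of that network.*

**Example 1.** Lena is planning a weekend. She prefers cycling ($q=1$) to driving. When driving she prefers to bring each of the items $y_1,\dots,y_k$, and when cycling she prefers to leave it at home. If her luggage is exactly $t$, she prefers camping ($x=1$) to a hostel, and otherwise she has no opinion on lodging. The rules are

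$$q{\uparrow};\qquad y{\uparrow}\text{ if }q=0;\qquad y{\downarrow}\text{ if }q=1;\qquad x{\uparrow}\text{ if }y=t.$$

Write outcomes as $(q,y,x)$. Then $(0,\mathbf0,0)\leadsto(1,\mathbf0,1)$: pack $t$, choose camping, choose the bicycle, and unpack. This pair has width two. It depends on the last rule, yet it carries no information about $t$.

## 3. Exact Learning with Examples of Bounded Width

A *membership query* asks whether a pair is positive for the target. An *equivalence query* presents a CP-net. It is answered by `Yes` if this network represents the target concept, and otherwise by a pair on which the two disagree. Until Section 7, targets and hypotheses are acyclic.

**Definition 1** (query complexity). $Q_{c,d}(n,s)$ is the least worst-case number of queries with which a deterministic learner identifies every acyclic CP-net of size at most $s$ over $n$ variables, when counterexamples have width at most $c$ and membership queries have width at most $d$. The learner knows $s$. Its running time and the size of its hypotheses are unrestricted.

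This quantity is nondecreasing in $c$ and $s$. The model of [10] uses one class of examples for both queries, which corresponds to $c=d$. By [10, Theorem 2],

$$Q_{1,1}(n,s)\le s+1+s\lceil\log_2 n\rceil .$$

**Example 2.** Lena's network is not yet hard for width two. Indeed, $(0,e_j,0)\leadsto(1,e_j,1)$ holds exactly when $t_j=1$, so $k$ membership queries determine $t$.

To obtain lower bounds, we must make all such questions too wide. Let $M$ be an acyclic CP-net and let $T$ be a finite set of *keys*. For each $t\in T$, let $N_t$ be an acyclic CP-net obtained by adding some *hidden* rules to $M$. Call a pair *revealing* if it is positive for at least three of the networks $N_t$, but not for all of them. In particular, a revealing pair is negative for $M$.

**Definition 2** (concealed family). The family $(N_t)_{t\in T}$ is *$(c,d)$-concealed* if

1. every flip shared by two of its members is a flip of $M$;
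2. some pair of width at most $c$ is positive for every $N_t$ and negative for $M$;
3. every revealing pair has width greater than $d$.

**Lemma 2.** *If a $(c,d)$-concealed family consists of networks of size at most $s$, then $Q_{c,d}(n,s)\ge(|T|-1)/2$.*

*Proof.* We give each query a default answer. A membership query is answered by `Yes` exactly when its pair is positive for every $N_t$. By Condition 3, this answer is wrong for at most two keys.

Now consider a hypothesis $H$. If it has a flip that $M$ lacks, return this flip as a negative counterexample. By Lemma 1 and Condition 1, this is wrong for at most one key. Otherwise every positive pair of $H$ is positive for $M$, so the pair of Condition 2 is a valid counterexample for every key.

By Conditions 1 and 2 and Lemma 1, distinct keys give distinct concepts. Suppose that a learner always halts after at most $\ell$ queries, where $2\ell\le|T|-2$. Then two keys are compatible with all the default answers it receives, and it fails on one of them. □

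The default answers do not depend on earlier queries. Hence randomization does not help: with $\ell$ queries, a learner identifies $N_t$ for a uniformly random key with probability at most $(2\ell+1)/|T|$.

## 4. Learning with Counterexamples of Width Two

Our first family uses a *clock* $q,r_1,r_2,r_3$, a *dial* $w=w_1\cdots w_{2m}$ with $m\ge2$, a block $y$ of $k$ variables, and a variable $x$. The keys are the words $t\in\{0,1\}^k$. The idea is that a pair which leaves the dial some slack allows $y$ to be rewritten at will, and so says nothing about $t$. A pair without slack has its two dial values almost opposite.

The rules of the clock are

$$q{\uparrow};\qquad r{\uparrow}\text{ if }q=0;\qquad r{\downarrow}\text{ if }q=1.$$

An outcome is in *phase* $i$ if $q=0$ and $r=1^i0^{3-i}$. Any sequence of flips meets the phases in increasing order, and the clock can pass through all four. We name the following values of the dial:

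$$\alpha_i=1^i0^{2m-i},\qquad \beta_i=0^i1^{2m-i}\qquad(0\le i\le 2m),$$

$$\gamma_i=(10)^i(01)^{m-i}\quad(0\le i\le m),\qquad\qquad \delta_i=\bar e_i\quad(1\le i<2m).$$

No $\delta_i$ is of the form $\alpha_j$. The remaining rules are listed below. Each has its phase as an additional condition, and indices range over all admissible values.

| Phase | $w$ | $y$ | $x$ |
|---|---|---|---|
| 0 | $w_1{\uparrow}$; $w_j{\uparrow}$ if $w_{j-1}=1$ | $y{\uparrow}$ if $w=\alpha_i$, $i$ even; $y{\downarrow}$ if $w=\alpha_i$, $i$ odd; $y{\downarrow}$ if $w=\delta_i$ | $x{\uparrow}$ if $w=\delta_i$, $y=\mathbf0$ |
| 1 | $w_j{\uparrow}$ for even $j$ | | |
| 2 | $w_j{\uparrow}$ for odd $j$; $w_j{\downarrow}$ for even $j$ | | *hidden:* $x{\uparrow}$ if $w=\gamma_i$, $y=t$ |
| 3 | $w_1{\downarrow}$; $w_j{\downarrow}$ if $w_{j-1}=0$ | $y{\uparrow}$ if $w=\beta_i$, $i$ even; $y{\downarrow}$ if $w=\beta_i$, $i$ odd | |

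Let $N_t$ be this network, and let $M$ be the network without the hidden rules. No parent assignment receives two opposite rules, and $q,r,w_1,\dots,w_{2m},y,x$ is a topological order. Every condition for $y$ or $x$ fixes all the parents of that variable, so $|N_t|=O(nm)$, where $n=2m+k+5$.

Call $(u,v)$ *crossing* if $u_x=0$, $v_x=1$, $u$ is in phase 0, and the clock value of $v$ can be reached from phase 3.

**Lemma 3.** *A crossing pair with $u_w=\alpha_a$, $v_w=\beta_b$ and $b\ge a+3$ is positive for every $N_t$.*

*Proof.* Choose $i$ with $a+1\le 2i\le b-1$. In phase 0, advance the dial from $\alpha_a$ to $\alpha_{2i}$. It visits $\alpha_a$ and $\alpha_{a+1}$. One of these values allows $y$ to rise and the other allows it to fall, so we can set $y=t$ on the way.

In phase 1, raise all even positions. In phase 2, lower positions $2,4,\dots,2i$. The dial now reads $\gamma_i$, and we raise $x$. Then raise the odd positions beyond $2i$, which gives $(10)^i1^{2m-2i}$.

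In phase 3, lower positions $1,3,\dots,2i-1$ to obtain $\beta_{2i}$, and advance to $\beta_b$. The dial visits $\beta_{2i}$ and $\beta_{2i+1}$, so we can set $y=v_y$ on the way. Finally, move the clock to its value in $v$. □

The learner may also ask about outcomes whose dial is out of order. The rules at the values $\delta_i$ make such questions useless.

**Lemma 4.** *A crossing pair in which $v_w$ is some $\beta_b$, and $u_w$ is none of the $\alpha_a$, is positive for $M$.*

*Proof.* For some $i$, the word $u_w$ has 0 in position $i$ and 1 in position $i+1$. In phase 0, raise all its other zeros from left to right, reaching $\delta_i$. Lower $y$ to $\mathbf 0$, raise $x$, and raise $w_i$. The dial now reads $\mathbf1=\beta_0$. In phase 3, raise $y$ to $v_y$ and advance the dial to $\beta_b$. Then move the clock to its value in $v$. □

**Lemma 5.** *Every revealing pair has width at least $2m$.*

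*Proof.* Let $(u,v)$ be revealing. It is positive for some $N_t$ with $t\notin\{u_y,v_y\}$. Fix a sequence of flips of $N_t$ from $u$ to $v$. Since the pair is negative for $M$, this sequence uses a hidden rule, at an outcome of phase 2 with $y=t$ and $w=\gamma_i$ for some $i$.

By the choice of $t$, the block $y$ moves before this flip, necessarily in phase 0, and after it, necessarily in phase 3. So the pair is crossing. At the later move the dial is one of the $\beta_j$. From then on, the only possible change of $\beta_j$ is to $\beta_{j+1}$. Hence $v_w=\beta_b$ for some $b$, and Lemma 4 gives $u_w=\alpha_a$ for some $a$.

Odd positions cannot fall before the hidden flip, and $\gamma_i$ is 0 in all odd positions beyond $2i$. Thus $a\le2i$. Even positions cannot rise after the hidden flip, and $\gamma_i$ is 0 in all even positions up to $2i$. Thus $b\ge 2i$. Together with Lemma 3, this yields $0\le b-a\le2$.

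The words $\alpha_a$ and $\beta_b$ therefore differ in $2m-(b-a)\ge2m-2$ positions. The outcomes also differ on $x$ and on the clock. □

**Theorem 1.** *For $2\le d\le n-8$ and $s\ge Knd$, we have $Q_{2,d}(n,s)\ge2^{n-d-8}$.*

*Proof.* Take $m=\lfloor d/2\rfloor+1$ and $k=n-5-2m\ge n-d-7\ge1$. We check that the family is $(2,d)$-concealed. Condition 1 holds because every hidden flip of $N_t$ has $y=t$. Condition 3 follows from Lemma 5, since $2m>d$.

For Condition 2, let $u=\mathbf0$ and let $v$ differ from $u$ exactly on $q$ and $x$. This pair is crossing, with $u_w=\alpha_0$ and $v_w=\beta_{2m}$. By Lemma 3 it is positive for every $N_t$. Starting from $u$, the dial takes only the values $\alpha_i$ in phase 0, so $M$ cannot raise $x$.

Lemma 2 gives at least $(2^k-1)/2$ queries, and hence at least $2^{k-1}$. □

**Corollary 1.** *Learning acyclic CP-nets of size $O(n)$ from examples of width at most two requires $2^{n-10}$ queries.*

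This is optimal up to a factor $O(n)$, because there are only $n2^n$ swaps to ask about.

## 5. Learning with Wide Examples

Let $g=n-d$. Theorem 1 is superpolynomial only when $g$ grows faster than $\log n$. To go further we use sparse keys, so that the learner must guess the position of a 1 for almost every additional variable on which it makes its two outcomes agree.

The variables are a clock $r_1,\dots,r_6$, two *guard* blocks $A,B$ of length $b$, two blocks $y,z$ of length $m$, a variable $x$, and at most one spare variable without rules. The keys are the words of length $m$ with exactly $h\ge1$ ones.

The clock has the unconditional rules $r{\uparrow}$, and phase $i$ now means $r=1^i0^{6-i}$. In the table below, every rule for $y$ or $z$ has a further condition: $(A,B)=(\mathbf1,\mathbf0)$ in phases 0 to 2, and $(A,B)=(\mathbf0,\mathbf1)$ in phases 4 to 6. The index $j$ ranges over $1,\dots,m$.

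| Phase | Guards | $y$ | $z$ | $x$ |
|---|---|---|---|---|
| 0 | $A{\uparrow}$ | $y{\downarrow}$ | | $x{\uparrow}$ if $y=e_j$, $z=\mathbf0$ |
| 1 | | $y{\uparrow}$ | $z{\downarrow}$ | $x{\uparrow}$ if $y=\mathbf1$, $z=e_j$ |
| 2 | | | $z{\uparrow}$ | |
| 3 | $A{\downarrow}$, $B{\uparrow}$ | | | *hidden:* $x{\uparrow}$ if $y=t$, $z=\bar t$ |
| 4 | | $y{\uparrow}$ | | |
| 5 | | $y{\downarrow}$ | $z{\uparrow}$ | $x{\uparrow}$ if $y=\bar e_j$, $z=\mathbf0$ |
| 6 | $B{\downarrow}$ | | $z{\downarrow}$ | $x{\uparrow}$ if $y=\mathbf1$, $z=\bar e_j$ |

Again, $N_t$ and $M$ denote the networks with and without the hidden rule. They have size $O(n^2)$, and $r,A,B,y,z,x$ is a topological order.

The *direct route* for $t$ takes $(y,z,x)$ from $(\mathbf0,\mathbf0,0)$ to $(\mathbf1,\mathbf1,1)$. In phases 1 to 5 respectively, it raises $y$ to $t$, $z$ to $\bar t$, $x$ to 1, $y$ to $\mathbf1$, and $z$ to $\mathbf1$.

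**Lemma 6.** *The outcomes of a revealing pair agree on at most $b+2h+1$ variables.*

*Proof.* Let $(u,v)$ be revealing. It is positive for some $N_t$ with $t\ne u_y$ and $\bar t\ne v_z$. A sequence of flips of $N_t$ from $u$ to $v$ uses the hidden rule. It moves $y$ earlier, in phase 0 or 1, and it moves $z$ later, in phase 5 or 6. Hence $u$ is in phase 0 or 1, and $v$ is in phase 5 or 6. The guard conditions of these two moves give

$$u_B=v_A=\mathbf0,\qquad u_A=\mathbf1\text{ if $u$ is in phase 1},\qquad v_B=\mathbf1\text{ if $v$ is in phase 5}.\tag{1}$$

By (1), we can lead the clock and the guards from $u$ to $v$ through all phases between them, meeting the guard condition in each. Indeed, raise $A$ at the start of phase 0 if that phase occurs, switch both guards in phase 3, and lower $B$ to $v_B$ at the end of phase 6 if that phase occurs. So in building other sequences from $u$ to $v$, we need only describe the moves of $y$, $z$ and $x$.

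Since the pair is negative for $M$, we obtain four facts.

(a) $u_z=\mathbf0$. Otherwise, in phase 1, raise $y$ to $\mathbf1$, lower $z$ to some $e_j$, raise $x$, and lower $z$ to $\mathbf0$. In phase 5, lower $y$ to $v_y$ and raise $z$ to $v_z$.

(b) $v_y=\mathbf1$. Otherwise, keep $z=\mathbf0$ and raise $y$ to $\mathbf1$ in phase 1. In phase 5, lower $y$ to some $\bar e_j\ge v_y$, raise $x$, lower $y$ to $v_y$, and raise $z$ to $v_z$.

(c) If $u$ is in phase 0, then $u_y=\mathbf0$. Otherwise, in phase 0, lower $y$ to some $e_j$ and raise $x$. Then raise $y$ to $\mathbf1$ in phase 1, and $z$ to $v_z$ in phase 5.

(d) If $v$ is in phase 6, then $v_z=\mathbf1$. Otherwise, raise $y$ and $z$ to $\mathbf1$ in phases 1 and 2. In phase 6, lower $z$ to some $\bar e_j\ge v_z$, raise $x$, and lower $z$ to $v_z$.

If $u$ were in phase 0 and $v$ in phase 6, these facts would make the direct route available for every key, and the pair would not be revealing. So by (1), the outcomes differ on all of $A$ or on all of $B$.

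Next, $u_y\le t$. This follows from (c) if $u$ is in phase 0, and otherwise from the fact that $y$ can only rise before the hidden flip. As $u_y\ne t$, the word $u_y$ has at most $h-1$ ones. In the same way, using (d), we get $v_z\ge\bar t$, so $v_z$ has at most $h-1$ zeros.

By (a) and (b), the outcomes thus agree on at most $2h-2$ variables of $y$ and $z$. They agree on at most $b$ guard variables, two clock variables and one spare variable, and they differ on $x$. □

**Theorem 2.** *Let $n\ge90$, $8\le g\le n/2$, $d=n-g$ and $s\ge Kn^2$. Then*

$$Q_{d,d}(n,s)\ \ge\ \frac12\left(\frac{4n}{5g}\right)^{\lfloor g/4\rfloor-1}-\frac12 .$$

*Proof.* Take $b=\lceil g/2\rceil$, $h=\lfloor g/4\rfloor-1$ and $m=\lfloor(n-7)/2\rfloor-b$. Then $m\ge(d-9)/2\ge n/5\ge h$. We check that the family is $(d,d)$-concealed. Condition 1 holds as before, and Condition 3 follows from Lemma 6 because $b+2h+1<g$.

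For Condition 2, let $u=\mathbf0$, and let $v$ be 1 exactly on $r$, $y$, $z$ and $x$. The width of this pair is at most $n-2b\le d$. The direct route, with the guards moved as in Lemma 6, makes it positive for every $N_t$.

On any sequence from $u$ to $v$, we have $y=\mathbf0$ in phase 0 and $z=\mathbf0$ in phase 1, since these blocks cannot have risen yet. We have $y=\mathbf1$ in phase 5 and $z=\mathbf1$ in phase 6, since these blocks cannot rise any more. So no rule of $M$ raises $x$, and the pair is negative for $M$.

It remains to apply Lemma 2 with $|T|=\binom mh\ge(m/h)^h\ge\bigl(\frac{4n}{5g}\bigr)^h$. □

## 6. Upper Bounds

Recall that $F=\sum_{i<n-d}\binom ni$. We now show that $F+1$ queries suffice up to polynomial factors, even with counterexamples of arbitrary width.

The learner keeps the set $\mathcal V$ of acyclic CP-nets of size at most $s$ that agree with all answers so far. Let $\pi(u,v)$ be the fraction of $N\in\mathcal V$ with $u\leadsto_N v$, and put

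$$\varepsilon=\frac1{4(s+1)+4n(F+2)}.$$

Call $(u,v)$ *high* if $\pi(u,v)>1-\varepsilon$ and *low* if $\pi(u,v)<\varepsilon$. We say that $\mathcal V$ is *settled* if every pair of width at most $d$ is high or low.

**Algorithm 1:** Learning with membership queries of width at most $d$

1. Let $\mathcal V$ be the set of all acyclic CP-nets of size at most $s$.
2. If $\mathcal V$ is not settled, ask a membership query on a pair of width at most $d$ that is neither high nor low.
3. Otherwise, ask an equivalence query on the network $H$ of Lemma 7. If the answer is `Yes`, return $H$.
4. Remove from $\mathcal V$ the networks that contradict the answer, and go to Step 2.

**Lemma 7.** *If $\mathcal V$ is settled, there is an acyclic CP-net $H$ of size at most $s$ whose flips are exactly the high swaps.*

*Proof.* Make a variable $y$ a parent of a variable $x\ne y$ if there are two swaps on $x$, in the same direction and differing only in the value of $y$, of which one is high and the other low. Whether a swap on $x$ is high then depends only on its direction and on the values of the parents. Two opposite swaps cannot both be high, since the members of $\mathcal V$ are consistent. So the high swaps are the flips of a CP-net $H$ with this digraph.

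As witnesses, attach to each edge the two swaps that define it, and to each rule one of its flips. List the edges first and then the rules, and keep the first $s+1$ items, or all of them if there are fewer. Since $2(s+1)\varepsilon<1$, some $N\in\mathcal V$ agrees with the majority on every kept witness.

By Lemma 1, each kept edge is an edge of $N$. If any rule is kept, then all edges are kept, and so the witnesses of distinct kept rules come from distinct rules of $N$. Hence at most $|N|\le s$ items were kept. It follows that all items were kept, that $|H|\le s$, and that the digraph of $H$ is a subgraph of that of $N$. □

**Lemma 8.** *Suppose that $\mathcal V$ is settled. For all outcomes $u,v$, we have $\pi(u,v)\ge3/4$ if $u\leadsto_H v$, and $\pi(u,v)\le1/4$ otherwise.*

*Proof.* Fix $v$, and call an outcome *near* if it is within distance $d$ of $v$. Exactly $F$ outcomes are not near. The claim is trivial for $u=v$, so let $u\neq v$.

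Since $H$ is consistent, we may assume by induction that the claim holds for every $w\ne u$ with $u\leadsto_H w$. If such a $w$ is near, then $(w,v)$ is high or low. So it is high when $w\leadsto_H v$, and low otherwise.

Suppose first that $u\leadsto_H v$. On a sequence of flips of $H$ from $u$ to $v$, let $w$ be the first near outcome after $u$. No outcome is repeated, so at most $F+1$ flips lead to $w$. These flips and the pair $(w,v)$ are all high. Therefore $\pi(u,v)\ge1-(F+2)\varepsilon\ge3/4$.

Suppose now that $u\not\leadsto_H v$. Let $Z$ consist of $u$ and of the outcomes that are reachable from $u$ in $H$ and are not near. Then $|Z|\le F+1$ and $v\notin Z$. In any network, a sequence from $u$ to $v$ must leave $Z$ by one of at most $n(F+1)$ swaps $(z,w)$ with $z\in Z$ and $w\notin Z$.

If $(z,w)$ is not a flip of $H$, it is low. If it is a flip of $H$, then $w$ is reachable from $u$ in $H$, is near, and satisfies $w\not\leadsto_H v$, so $(w,v)$ is low. In both cases, less than a fraction $\varepsilon$ of $\mathcal V$ has a sequence from $u$ to $v$ through this swap. Therefore $\pi(u,v)\le n(F+1)\varepsilon\le1/4$. □

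We can now count the queries. Each membership query removes at least a fraction $\varepsilon$ of $\mathcal V$. By Lemma 8, each counterexample removes at least three quarters of it, whatever its width. The target is never removed. An edge or a rule is described by $O(n)$ bits, so initially $\log|\mathcal V|=O(ns)$, and the algorithm stops after $O(ns/\varepsilon)$ queries.

**Theorem 3.** *For $1\le d\le n$ and $s\ge1$, we have $Q_{n,d}(n,s)=O\bigl(ns\,(s+n+nF)\bigr)$.*

If $s$ is unknown, the learner can double its guess whenever $\mathcal V$ becomes empty. Our bounds now combine into the main result.

**Theorem 4.** *For $n\ge90$, $2\le d\le n$ and $s\ge Kn^2$,*

$$\frac{F^{1/16}}{2n^2}-\frac12\ \le\ Q_{d,d}(n,s)\ \le\ K\,ns\,(s+nF).$$

*Proof.* The upper bound follows from Theorem 3. For the lower bound, let $g=n-d$. If $g<8$, then $F\le n^7$ and there is nothing to prove. If $g>n/2$, then Theorem 1 gives at least $2^{g-8}\ge F^{1/2}/256$ queries, since $F\le 2^n$.

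In the remaining case, put $\rho=n/g\ge2$. The usual estimate for binomial sums gives $F\le(3\rho)^g\le(4\rho/5)^{4g}$. Hence

$$(4\rho/5)^{\lfloor g/4\rfloor-1}\ \ge\ (4\rho/5)^{g/4-2}\ \ge\ F^{1/16}/n^2,$$

and Theorem 2 applies. □

**Corollary 2.** *Let $1\le d(n)\le n$. Acyclic CP-nets are learnable with a number of queries polynomial in $n$ and $s$, from examples of width at most $d(n)$, if and only if there is a constant $\kappa$ such that for every $n$, either $d(n)=1$ or $d(n)\ge n-\kappa$.*

*Proof.* Sufficiency follows from [10, Theorem 2] and Theorem 3. If there is no such constant, then for every $\kappa$ there are infinitely many $n$ with $d(n)\ge2$ and $F\ge\binom n\kappa$. Theorem 4 then excludes every polynomial bound. □

## 7. Learning Cyclic CP-nets with Swaps

Koriche and Zanuttini [10, Section 7.2] leave open whether cyclic CP-nets [5] are learnable, even from swaps. In a cyclic network Lemma 1 fails, and a single swap can hide a detour. This leads to a negative answer.

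**Theorem 5.** *Let $n=2k+4$. Any deterministic learner that identifies all consistent CP-nets of size at most $Kn$ from equivalence and membership queries over swaps must, on some run, ask at least $4^k-1$ queries or present a CP-net with at least $2^k$ rules. In particular, no such learner runs in polynomial time.*

*Proof.* We use four control variables and a block $y$ made of $k$ pairs of *partner* variables. Let $\sigma_0,\dots,\sigma_7$ be the control values

$$0000,\ 1000,\ 1100,\ 1110,\ 1111,\ 0111,\ 0011,\ 0001.$$

Two of them differ in exactly one position if and only if their indices are consecutive modulo 8.

For $t\in\{0,1\}^{2k}$, the network $N_t$ lets the control step from $\sigma_i$ to $\sigma_{i+1}$ for $i<7$, with two conditions. The step from $\sigma_1$ requires $y=\mathbf1$, and the *hidden* step from $\sigma_5$ requires $y=t$. These are the only two steps that change the second control variable. At $\sigma_1$, a variable of $y$ may rise if its partner is 1. We also have $y{\downarrow}$ at $\sigma_2$ and $\sigma_6$, and $y{\uparrow}$ at $\sigma_7$.

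This network has size $O(n)$. It is consistent, because the control only advances and $y$ moves in at most one direction at each control value.

Let $D$ be the set of words $a$ in which each pair of partners contains a 1. A sequence between the two outcomes of a swap can use the hidden step only if their control values are $(\sigma_5,\sigma_6)$ or $(\sigma_0,\sigma_7)$. The swap $(\sigma_5a,\sigma_6a)$ is positive exactly when $a=t$. The swap $(\sigma_0a,\sigma_7a)$ is positive exactly when $a\in D$. Indeed, this is the condition for reaching $y=\mathbf1$ at $\sigma_1$, after which $y$ can move to $t$, to $\mathbf0$, and back to $a$.

So the positive swaps of $N_t$ are $S\cup\{(\sigma_5t,\sigma_6t)\}$, where $S$ does not depend on $t$. The set $S$ consists of the swaps that are positive without the hidden step, together with the swaps $(\sigma_0a,\sigma_7a)$ for $a\in D$.

Answer membership queries according to $S$, and answer each hypothesis with a swap on which it disagrees with $S$. Each answer is wrong for at most one key. Hence the learner needs $4^k-1$ queries, unless it first presents a hypothesis $H$ whose positive swaps are exactly $S$.

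All flips of such an $H$ lie in $S$. From $\sigma_0a$ they can lead only to $\sigma_1a$ or $\sigma_7a$, and from $\sigma_1$ they never lead beyond $\sigma_5$. Thus $(\sigma_0a,\sigma_7a)$ is a flip of $H$ exactly when $a\in D$. The conditions of the rules producing these flips therefore cover $D$ by subcubes contained in $D$.

The set $D$ has $2^k$ minimal words. A subcube containing two of them also contains their coordinatewise minimum, which is outside $D$. So $H$ has at least $2^k$ rules. □

The last step also applies to compact tables, whose rules may have arbitrary terms as conditions.

## 8. Discussion

We have determined the widths at which acyclic CP-nets can be elicited with polynomially many queries. The restriction to swaps turns out to matter for information as well as for computation. A swap counterexample locates an error, whereas a counterexample of width two may only certify that there is one. Locating it can then require comparisons between outcomes that have almost nothing in common.

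### 8.1. Related Work

The model, the notion of size and the positive result for swaps are due to Koriche and Zanuttini [10], who also learn tree-structured networks from arbitrary counterexamples. Their superpolynomial lower bounds concern equivalence queries alone. Their lower bounds for both kinds of queries come from the VC-dimension, and are polynomial in $n$ and $s$.

Alanazi, Mouhoub and Zilles [1] correct and extend those VC-dimension bounds, and study teaching parameters over swaps. They also learn networks of in-degree at most $k$ from swap membership queries alone, using a number of queries polynomial in $n$ and $2^k$. A complete network of size $s$ has $2^k\le s$, so incomplete tables are essential to our lower bounds.

The closest earlier result on width two is due to Dimopoulos, Michael and Athienitou [4]. They prove that finding an acyclic network of bounded in-degree that agrees with given comparisons is NP-hard, even when these have width at most two. Their result concerns running time in passive learning, whereas Theorems 1 and 2 count the queries of an active learner. Guerin, Allen and Goldsmith [7] give a heuristic learner that uses comparisons other than swaps.

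Lemma 2 is an adversary argument in the style of Angluin [2]. The dial of Section 4 and the control values of Section 7 follow the classical twisted ring counter. Algorithm 1 follows the halving method [2, 11] and its combination with membership queries by Hegedüs [8] and by Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [9]. What Section 6 adds to that method is the cost $F$ of limiting the width.

### 8.2. Extensions and Open Problems

*The exponent.* Theorem 4 places the complexity between $F^{1/16}$ and $F$, up to polynomial factors. For constant $d\ge2$, Theorem 1 shows that the exponent is 1. We do not know its value in general.

*Unequal widths.* With counterexamples of width two, polynomial query complexity requires membership queries of width $n-O(\log n)$ by Theorem 1, and width $n-O(1)$ suffices by Theorem 3. Theorem 2 does not close this gap, because it uses wide counterexamples.

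*Running time.* Algorithm 1 enumerates networks, and we claim only a bound on its queries. It would be useful to find structural conditions on incomplete networks under which a narrow counterexample can be traced back to a swap efficiently.
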